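# Near-Optimal mmwave Beam Tracking via Sidelobe-Guided Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** — A millimeter-wave (mmwave) transmitter must keep a narrow beam aligned while propagation paths drift, vanish and reappear. In this paper, we determine the cost of doing so with an $N$-antenna array that uses one pencil beam per slot and observes only its received signal strength (RSS). The multipath channel may change arbitrarily in every slot. We first show that, on a twice oversampled codebook, sidelobes force the mean RSS to obey a Harnack inequality. We then design a learning algorithm around this inequality and prove matching lower bounds. Suppose that the benchmark beam drifts by $P$ positions and makes $J$ arbitrary jumps in $T$ slots. For unrestricted scattering and a noise floor no higher than $1/N$ on the normalized RSS scale, the minimax regret is, up to logarithmic factors,
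$$\min\Big\{T,\ (NT)^{1/3}+\sqrt{(1+P+J\sqrt N)\,T}\Big\}.$$
Thus the cost of drift does not depend on the array size, and a jump costs as much as in a bandit with $\sqrt N$ arms. For $L\ge2$ paths and any noise floor $\nu$, the effective number of arms under jumps is $\sqrt L+N\sqrt\nu$. Without oversampling it is $N$.

**Index Terms** — mmwave, beam tracking, correlation structure, adversarial bandit, minimax regret.

## I. Introduction

Mmwave links overcome their path loss with narrow beams, and they work only while those beams point the right way. Beam alignment (BA) is therefore a continuing task. Motion shifts the best direction gradually. Blockage, or the return of a blocked path, can move it anywhere in the beam space. A sweep of the codebook finds the new direction, but its duration grows linearly with the number of antennas $N$.

Wu *et al.* [1] proposed to avoid the sweep by treating BA as a bandit problem with correlated arms. Their Hierarchical Beam Alignment (HBA) algorithm needs only pencil beams and RSS feedback. It has regret $O(\sqrt{T\log T})$ in a static multipath channel, with the dependence on $N$ absorbed into smoothness constants. They left highly dynamic environments as future work.

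For such environments, general bandit theory gives regret $\tilde O(\sqrt{NJT})$ when the benchmark beam changes $J$ times [2]. This bound is vacuous unless changes are more than $N$ slots apart. Moreover, it cannot be improved by assuming sparse rewards, even with only two nonzero arms per slot [3]. Can pencil beams follow a multipath channel that changes faster than the codebook can be swept?

In this paper, we show that they can, and we find the optimal rate. The reason is that a strong path cannot hide from distant beams. At a distance of $r$ beams, its sidelobes carry a fraction of order $r^{-2}$ of its power, and other paths only add power. One weak reading therefore bounds the RSS over a whole sector. Our Sidelobe-Guided Tracking (SGT) algorithm uses these bounds to watch the beam space at a resolution that adapts to the channel. Under the conditions in the abstract, the minimax regret is, up to logarithms and truncation at $T$,
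$$\underbrace{(NT)^{1/3}+\sqrt T}_{\text{acquisition}}\;+\;\underbrace{\sqrt{PT}}_{\text{drift}}\;+\;\underbrace{N^{1/4}\sqrt{JT}}_{\text{jumps}}. \tag{1}$$

The contributions are the following.

- We prove a multiplicative correlation inequality for the mean RSS. It holds for every power angular spectrum, with constants independent of $N$.
- We propose SGT and bound its regret for arbitrary channel sequences.
- We prove lower bounds for every term of (1), and show that the gain over $\sqrt{NJT}$ is impossible with the critically sampled codebook.
- We extend the upper bound to transmit-receive beam pairs and planar arrays, and, at a slower rate, to coherent fading with arbitrary correlation in time.

Section II discusses earlier work, and Section III sets up the problem. Section IV develops the algorithm. Section V gives the upper and lower bounds, Section VI gives the extensions, and Section VII concludes. Proofs are in the Appendix.

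## II. Related Work

Compressive, multi-armed and hierarchical beam patterns can locate paths with a logarithmic number of measurements [4]–[6]. They spread energy over many directions during training, and the guarantees concern a channel that stays fixed during the search. Here every slot uses a full-gain pencil beam, and there is no separate training phase.

Bandit methods for static BA exploit unimodality [7], smoothness [1], or grouping of beams [8]. Qin *et al.* [9] fit a sparse path model. They obtain regret $\tilde O(L^{1/3}T^{2/3})$ under identifiability assumptions and handle mobility by periodic restarts. Chafaa *et al.* [10] apply adversarial bandits to BA, and Ghatak [11] studies beam identification under an abrupt change.

The closest theoretical results concern sparse adversarial bandits. The bound of Bubeck, Cohen and Li [12] becomes $\tilde O(\sqrt T+N)$ against a fixed arm when the total reward per slot is bounded. The acquisition term in (1) is never of larger order, and it is sublinear from $T\approx\sqrt N$ instead of $T\approx N$. Against a switching benchmark, Zheng *et al.* [3] prove the lower bound $\Omega(\sqrt{NJT})$ for 2-sparse rewards. Our lower bound for jumps adapts their idea of hiding a better arm while a good one is available.

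SGT borrows implicit normalization from [13], mixed potentials from [12], a floor on the weights from [14], and the Lipschitz envelope from work functions [15]. Optimistic refinement of cells goes back to [1], [16], and to [17] for adversarial Lipschitz rewards. Additive Lipschitz bounds give nothing here, because the RSS can change by a constant between adjacent beams. The new ingredients are the multiplicative inequality (7), a credit rule and potential matched to it, and lower bounds that account for the information in sidelobes.

## III. System Model and Problem Formulation

### A. Beam Alignment Model

Consider a uniform linear array with $N\ge2$ antennas and a quasi-omnidirectional receiver. Spatial angles are measured in discrete Fourier transform (DFT) bins, so they lie in $\mathbb T=\mathbb R/N\mathbb Z$. Write $|\vartheta|$ for the distance from $\vartheta$ to $0$ in $\mathbb T$. The array response is $\mathbf a(\vartheta)=N^{-1/2}(e^{\mathrm j2\pi n\vartheta/N})_{n=0}^{N-1}$.

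The codebook has $K=2N$ beams $\mathbf w_i=\mathbf a(i/2)$, indexed by $\mathcal B=\{0,\dots,K-1\}$. The even indices form the DFT codebook. Let $\rho(i,j)$ be the cyclic distance on $\mathcal B$. An *interval* is a set of consecutive integers in $\mathcal B$.

The gain of beam $i$ toward $\vartheta$ is $G(i/2-\vartheta)$, where
$$G(v)=\frac{\sin^2(\pi v)}{N^2\sin^2(\pi v/N)}. \tag{2}$$
Elementary bounds on the sine and Parseval's identity give
$$\frac{\sin^2\pi v}{\pi^2|v|^2}\le G(v)\le\min\Big\{1,\frac1{4|v|^2}\Big\},\qquad \sum_{i\in\mathcal B}G(i/2-\vartheta)=2,\qquad \int_{\mathbb T}G=1. \tag{3}$$
Also, $G(i/2)\le1/2$ for $i\ne0$, and $G(i/2)=0$ for even $i\neq0$.

In slot $t$ the channel is a nonnegative measure $\mu_t$ on $\mathbb T$, the power angular spectrum. The mean RSS is
$$f_t(i)=\nu+\int_{\mathbb T}G(i/2-\vartheta)\,\mu_t(d\vartheta), \tag{4}$$
where $\nu$ is the noise floor. This is the multipath RSS formula of [1, Appendix B], now allowed to vary with time. It is exact when the path phases are independent and uniform. Section VI treats phases that persist across slots.

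We normalize so that $\mu_t(\mathbb T)\le1/2$ and $0\le\nu\le1/2$. Then $0\le f_t\le1$. The condition $\nu\le1/N$ says that a full-power channel has a signal-to-noise ratio (SNR) of at least $-3$ dB before beamforming.

For $2\le L<N$, an *$L$-path sequence* is any sequence in which every $\mu_t$ consists of at most $L$ atoms. By convention, $L=N$ means that the measures are unrestricted. The sequence is fixed in advance, and no relation between different slots is assumed.

After choosing $b_t\in\mathcal B$, the transmitter observes $Y_t\ge0$. For a constant $\kappa\geq1$, conditionally on the past and on $b_t$,
$$\mathbb E[Y_t]=f_t(b_t),\qquad \mathbb E[Y_t^2]\le\kappa f_t(b_t)^2. \tag{5}$$
Rayleigh and Rician fading with Gaussian receiver noise satisfy (5) with $\kappa=2$. Log-normal shadowing with a 2 dB spread satisfies it with $\kappa<1.3$.

### B. Problem Formulation

For integers $P,J\ge0$, let $\mathcal U(P,J)$ consist of the beam sequences $u_1,\dots,u_T$ with the following property. After at most $J$ transitions are discarded, the remaining distances $\rho(u_t,u_{t+1})$ sum to at most $P$. The regret of a policy $\pi$ is
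$$R^\pi(T)=\max_{u\in\mathcal U(P,J)}\sum_{t=1}^Tf_t(u_t)-\mathbb E\sum_{t=1}^Tf_t(b_t). \tag{6}$$
The budgets restrict only the benchmark. If the sequence of best beams belongs to $\mathcal U(P,J)$, then (6) is the loss relative to perfect alignment in every slot.

Let $R^\star$ be the infimum over policies of the supremum of (6) over all $L$-path sequences and all observation laws satisfying (5). Put
$$d=\sqrt L+N\sqrt\nu,\qquad \bar W=1+N\nu\le d.$$
The letters $c,C$ denote positive constants depending at most on $\kappa$. The symbols $\tilde O,\tilde\Theta$ also hide powers of $\log(NT)$.

## IV. Fast Beam Tracking

We first establish the correlation structure and then build the algorithm on it.

### A. Correlation Structure

**Definition 1 (Visibility).** Let $H,m\ge1$. A beam $x$ is *$(H,m)$-visible* in $f$ if every interval $I\ni x$ with $|I|\ge2$ contains at least $|I|/m$ beams $j$ such that $f(x)\le H|I|^2f(j)$.

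**Theorem 1.** *Every function of the form (4) satisfies, with indices modulo $K$,*
$$f(i)\le\pi^2\big(1+\rho(i,j)\big)^2\big(f(j)+f(j+1)\big),\qquad i,j\in\mathcal B. \tag{7}$$
*Consequently, every beam is $(2\pi^2,3)$-visible.*

*Proof:* See Appendix A.

*Remark 1:* Adjacent beams fill each other's nulls, and their sum resembles a Poisson kernel. Inequality (7) is the analogue of Harnack's inequality for positive harmonic functions. It needs no dominant path, no separation of paths, and no bound on the number of peaks.

### B. Prior Knowledge

The algorithm uses $T$ and the bound $\kappa$ on the channel fluctuation. It has two tuning parameters. The parameter $\beta\in(0,e^{-3}]$ sets the speed of local tracking. The parameter $\gamma\in[0,1]$ sets the relative effort spent on distant sectors. Their optimal values depend on $P,J,L,\nu$ and are given in Appendix E. No motion model is used.

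### C. Sidelobe-Guided Tracking (SGT) Algorithm

Unless stated otherwise, take $(H,m)=(2\pi^2,3)$. Set
$$c_0=10^{-3},\qquad \ell=\ln\frac1\beta,\qquad \eta=\frac{c_0\beta}{4m\kappa\ell},\qquad M=1+\frac{\ln(KT)}\gamma, \tag{8}$$
with $1/0=\infty$. Each beam $x$ has a *deficit* $s_t(x)$ and a weight $p_t(x)=\psi(s_t(x))$, where
$$\psi(s)=\begin{cases}\beta^{s},&s\le1,\\ \beta s^{-2}e^{-\gamma(s-1)},&s\ge1.\end{cases} \tag{9}$$
Initially $s_1\equiv\psi^{-1}(1/K)$. Write $p_t(I)=\sum_{x\in I}p_t(x)$. Each slot has four phases.

1. *Partition.* Call an interval $I$ *full* if $p_t(I)\ge c_0\beta\max\{1/|I|,\gamma\}$. Scan $\mathcal B$ from left to right, closing a cell as soon as it is full. Append any leftover beams to the last cell. At least one cell is formed, since $\mathcal B$ is full.

2. *Beam selection.* Draw a cell $I_t=I$ with probability $p=p_t(I)$. Draw $b_t$ uniformly from $I$ and observe $Y_t$.

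3. *Credit.* Compute
$$\delta_t=\begin{cases}\min\Big\{\dfrac1\ell,\ \dfrac\eta p\Big(1+\dfrac{\kappa\eta\ell}p\Big)Y_t\Big\},&|I|=1,\\[2mm] \dfrac{m\eta}p\min\big\{\kappa,\ 2H|I|^2Y_t\big\},&|I|\ge2.\end{cases} \tag{10}$$
Lower the deficits in the cell and near it:
$$\tilde s_t(x)=\min\Big\{s_t(x),\ \min_{y\in I}\big(s_t(y)-\delta_t+\rho(x,y)\big)\Big\}. \tag{11}$$

4. *Normalization.* Set
$$s_{t+1}(x)=\min\{\tilde s_t(x)+\lambda_t,\ M\}, \tag{12}$$
where $\lambda_t\ge0$ is the smallest number for which the new weights sum to one.

By induction, $s_t$ is 1-Lipschitz with respect to $\rho$, and $0\le s_t\le M$. Indeed, $s_1\le M$ because $\psi(M)\le1/(KT)$. Both (11) and (12) preserve the Lipschitz property. That property gives
$$s_t-\delta_t\le\tilde s_t\le s_t,\qquad \tilde s_t=s_t-\delta_t\ \text{ on }I_t. \tag{13}$$
Hence $\lambda_t$ exists in $[0,\delta_t]$ by continuity. Finally, $s_{t+1}\ge0$ because no weight exceeds one.

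*Remark 2:* The exponent $2$ in (9) is matched to the sidelobe decay. For $\gamma=0$, a cell of width $r$ is drawn with probability about $\beta/r$, and its reading is inflated by about $r^2$. The cost of this optimism is about $\beta$ times the total RSS in the cell. The sum over cells is therefore controlled by the received power, whatever the partition.

### D. Complexity Analysis

SGT stores $K$ numbers. The partition takes one pass over the beams, and (11) takes one pass outward from each end of the cell. Phase 4 solves one monotone scalar equation, at cost $O(K)$ per evaluation. The analysis assumes that this equation is solved exactly.

## V. Regret Performance Analysis

### A. Upper Bounds

The first lemma describes the cells.

**Lemma 1.** *Let $I$ be a cell with $|I|\ge2$. Put $\sigma=\min_Is_t$ and $h=\min\{\sigma,1/\gamma\}$. Then $\sigma>1$, and*
$$\frac1h\le4\max\Big\{\frac1{|I|},\gamma\Big\},\qquad \frac{c_0\beta}{4h}\le p_t(I)\le\frac{3\beta}h.$$

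*Proof:* See Appendix B.

Define a potential and two measures of the size of $f_t$:
$$\Phi(s)=\sum_{x\in\mathcal B}\int_{s(x)}^\infty\psi(z)\,dz,\qquad W_t=\sum_if_t(i),\qquad A_t=\sum_i\sqrt{f_t(i)}.$$
Let $\mathbb E_t$ denote expectation given the history before slot $t$. The next two results hold for any number $K\geq2$ of arms and **arbitrary** functions $f_t:\mathcal B\to[0,1]$, with observations satisfying (5).

**Lemma 2.** *If $x$ is $(H,m)$-visible in $f_t$, then*
$$\mathbb E_t\big[\delta_t\mathbf 1\{x\in I_t\}\big]\ge\eta f_t(x). \tag{14}$$
*Moreover, with $e_t=200m\beta\big(HW_t+\gamma\sqrt{\kappa H}\,A_t\big)$,*
$$\mathbb E_t\big[\Phi(\tilde s_t)-\Phi(s_t)\big]\le\eta\big(\mathbb E_tf_t(b_t)+e_t\big). \tag{15}$$

*Proof:* See Appendix C.

**Theorem 2.** *Let $u_1,\dots,u_T$ be any beams. Let $v_t=1$ if $u_t$ is $(H,m)$-visible in $f_t$, and $v_t=0$ otherwise. With $M_0=\min\{M,1+\sqrt{\beta K}\}$, SGT satisfies*
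$$\sum_tv_tf_t(u_t)-\mathbb E\sum_tf_t(b_t)\le1+\frac1\eta\Big(4M_0+\sum_{t<T}\min\{\rho(u_t,u_{t+1}),M\}\Big)+\sum_te_t. \tag{16}$$
*The same bound holds on every window of consecutive slots, with $M$ in place of $M_0$ and the sums restricted to the window.*

*Proof:* See Appendix D.

In the model (4), Theorem 1 gives $v_t=1$ for all $t$. Tuning then yields the following.

**Theorem 3.** *With suitable $\beta$ and $\gamma$, on every $L$-path sequence SGT has*
$$R^\pi(T)=\tilde O\Big(\sqrt{\big(\bar WP+(J+1)d\big)T}\Big). \tag{17}$$
*If $J=0$, another choice gives*
$$R^\pi(T)=\tilde O\Big((\bar WNT)^{1/3}+\sqrt{\bar W(1+P)T}\Big). \tag{18}$$

*Proof:* See Appendix E.

*Remark 3:* The window form of Theorem 2 bounds the realignment latency without knowledge of $P$ or $J$. For $\epsilon\in(0,1)$, take $\gamma=\bar W/d$ and $\beta=c\epsilon/(\bar W\log N)$. By (20) below, $e_t\le\epsilon/2$, while $M/\eta=\tilde O(d/\epsilon)$. So there is a length $\tilde O(d/\epsilon^2)$ such that, on every window at least that long, the expected average RSS is at least that of the window's best beam minus $\epsilon$. This holds whatever happened before the window.

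### B. Lower Bounds

**Theorem 4.** *Let $\kappa\ge2$. For all $N,L,\nu,P,J,T$ in the ranges of Section III:*

*(a) $R^\star\ge c\min\{T,\sqrt{(1+P+Jd)T}\}$.*

*(b) If $L=N$, then $R^\star\ge c\min\{T,(NT)^{1/3}\}$.*

*(c) Every policy that uses only the $N$ DFT beams has worst-case regret at least $c\min\{T,\sqrt{JNT}\}$, even with two paths and a benchmark made of DFT beams.*

*Proof:* See Appendix F.

Theorems 3 and 4 together give the main result.

**Corollary 1 (Minimax regret).** *Let $\kappa\ge2$.*

*(a) If $L=N$ and $\nu\le1/N$, then for all $P,J\ge0$,*
$$R^\star=\tilde\Theta\Big(\min\Big\{T,\ (NT)^{1/3}+\sqrt{(1+P+J\sqrt N)T}\Big\}\Big).$$

*(b) Let $2\le L\le N$ and $J\ge1$. If $\nu\le1/N$, or if $P=0$ and $\nu$ is arbitrary, then*
$$R^\star=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{\big(P+J(\sqrt L+N\sqrt\nu)\big)T}\Big\}\Big).$$

*Remark 4:* Up to logarithms, the average regret can be made small exactly when jumps are on average more than $d$ slots apart. For $\nu\le1/N$, we have $d\le2\sqrt N$ under any scattering. With a bounded number of paths and $\nu\le N^{-2}$, the regret depends on $N$ only logarithmically.

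## VI. Extensions

### A. Beam Pairs and Planar Arrays

Suppose that there are $D$ steering axes of sizes $N_1,\dots,N_D\ge2$, each oversampled twice. The gain in (4) becomes the product of the $D$ kernels, and $\mu_t$ is a joint angular spectrum. Linear arrays at both ends give $D=2$, and planar arrays at both ends give $D=4$. Let $N=\prod_kN_k$.

**Corollary 2.** *For fixed $D$, there is an ordering of the $2^DN$ beams for which SGT has regret $\tilde O(\sqrt{(J+1)dT})$ against every benchmark with at most $J$ changes.*

*Proof:* See Appendix G.

For example, with $n$ antennas at each end and $\nu\le n^{-2}$, the $4n^2$ beam pairs cost no more than $\tilde O(n)$ independent arms.

### B. Fading Correlated in Time

Return to the linear array and consider the coherent channel $\mathbf h_t=\sum_{l=0}^{L-1}g_{l,t}\mathbf a(\vartheta_{l,t})$ with deterministic angles. Within a slot, the gains are independent and have total mean power at most $1/2$. The line-of-sight gain $g_{0,t}$ has deterministic modulus, and the other gains are circular Gaussian.

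The joint law across slots is arbitrary, provided that it is unaffected by the chosen beams. In particular, the gains may be frozen. The observation is $Y_t=|\mathbf h_t^H\mathbf w_{b_t}+n_t|^2$, with independent noise $n_t\sim\mathcal{CN}(0,\nu)$. Put $F_t(i)=\nu+|\mathbf h_t^H\mathbf w_i|^2$.

**Corollary 3.** *Let $\nu\le1/N$ and $V=P+(J+1)d$. With suitable parameters and rescaled observations, SGT satisfies*
$$\mathbb E\Big[\max_{u\in\mathcal U(P,J)}\sum_tF_t(u_t)-\sum_tF_t(b_t)\Big]=\tilde O\big(V^{1/3}T^{2/3}\big).$$

*Proof:* See Appendix H.

Here the benchmark knows the realized fading. The rate is slower than (17), but up to logarithms it is sublinear under the same condition $V\ll T$.

## VII. Conclusion

We have determined, up to logarithmic factors, the minimax regret of pencil-beam tracking from RSS in the regimes of Corollary 1. Sidelobes reduce the effective number of arms under jumps from $N$ to $\sqrt L+N\sqrt\nu$, and twofold oversampling suffices to obtain this gain.

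Some questions remain. For $\nu\gg1/N$, the bounds on drift differ by a factor $\sqrt{N\nu}$. For $J=0$, the acquisition rate is settled only for unrestricted scattering with $\nu\le1/N$. We do not claim that Corollary 3 is optimal. The constants in SGT were chosen for short proofs and are conservative, and its performance at practical array sizes has not been evaluated.

## Appendix

### A. Proof of Theorem 1

Let $\Pi(v)=(|v|+1/2)^{-2}$. By (3) and $\sin^2+\cos^2=1$,
$$G(v)\le\Pi(v)\le\pi^2\big(G(v)+G(v+1/2)\big).$$
The triangle inequality gives $|v|+1/2\le(|v'|+1/2)(1+2|v-v'|)$. Hence
$$G(v')\le\pi^2(1+2|v-v'|)^2\big(G(v)+G(v+1/2)\big). \tag{19}$$
Take $v'=i/2-\vartheta$ and $v=j/2-\vartheta$, and integrate against $\mu$. The constant $\nu$ also satisfies (7), so (7) follows.

An interval $I\ni x$ with $|I|\ge2$ contains $\lfloor|I|/2\rfloor\ge|I|/3$ disjoint pairs $\{j,j+1\}$, each with $1+\rho(x,j)\le|I|$. By (7), the larger value in each pair is at least $f(x)/(2\pi^2|I|^2)$. ∎

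### B. Proof of Lemma 1

An interval that contains a full interval is full. By construction, $I=I'\cup\{z\}\cup I''$ in this order, where each of $I',I''$ is empty or not full. So every full subinterval of $I$ contains $z$. In particular, $I$ cannot contain two disjoint full intervals.

If $\sigma\le1$, a minimizer of $s_t$ on $I$ and one of its neighbors in $I$ both have weight at least $\psi(2)\ge\beta/(4e)$. They are two full singletons, a contradiction. Hence $\sigma>1$.

Suppose that $\sigma<1/\gamma$, and let $n=\lceil\sigma\rceil$. If $|I|\ge2n$, choose $2n$ consecutive beams of $I$ that include a minimizer. Their deficits are at most $\sigma+2n-1\le4\sigma$. Each half therefore has weight at least
$$\frac{n\beta e^{-4}}{16\sigma^2}\ge\frac{c_0\beta}\sigma\ge c_0\beta\max\{1/n,\gamma\}.$$
Both halves are full, again a contradiction. Thus $|I|<2n\le4\sigma$. This proves the bound on $1/h$, which is trivial when $\sigma\ge1/\gamma$. The lower bound on $p_t(I)$ follows because $I$ is full.

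Every beam in $I$ has weight at most $\beta/\sigma^2\le\beta/h$. If $|I'|\le\sigma$, then $p_t(I')\le\beta/\sigma$. Otherwise $I'$ is not full, so $p_t(I')\le\beta\max\{1/\sigma,\gamma\}$. In both cases $p_t(I')\le\beta/h$. The same holds for $I''$, which gives the upper bound. ∎

### C. Proof of Lemma 2

We omit the index $t$.

**Step 1: Optimism.** Let $X\ge0$ have mean $v\le1$ and $\mathbb EX^2\le\kappa v^2$. Let $q\ge\kappa$ and $a=1+\kappa/q\le2$. Since $\min\{q,y\}\ge y-y^2/(4q)$,
$$\mathbb E\min\{q,aX\}\ge av-\kappa v^2/q\ge v.$$

For a cell $\{x\}$ of weight $p$, take $q=p/(\eta\ell)$. Fullness and (8) give $q\ge\kappa$. Then $\delta=(\eta/p)\min\{q,aY\}$, and (14) follows with $X=Y$.

For a larger cell $I\ni x$, we may assume $f(x)>0$. Given that $I$ is drawn, with probability at least $1/m$ the beam $j$ satisfies $f(x)\le H|I|^2f(j)$. For such $j$, take $q=\kappa$ and $X=Yf(x)/f(j)\le H|I|^2Y$. This gives $\mathbb E[\min\{\kappa,2H|I|^2Y\}\mid j]\ge f(x)$, and (14) follows.

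**Step 2: Change of the potential.** Suppose that the cell $I$ is drawn, and let $\sigma=\min_Is$. If (11) changes a beam $x$ at distance $k\ge1$ from $I$, then $\tilde s(x)\ge\sigma+k-\delta$. At most two beams lie at each distance. As $\psi$ decreases, (13) gives
$$\Delta:=\Phi(\tilde s)-\Phi(s)\le\delta\sum_{x\in I}\psi(s(x)-\delta)+2\delta\sum_{k\ge1}\psi(\sigma+k-\delta).$$
Since $\ell\ge3\geq2+\gamma$, the function $\ln\psi$ is $\ell$-Lipschitz.

**Step 3: Singleton cells.** Let $I=\{x\}$. Here $\ell\delta\le1$, so $e^{\ell\delta}\le\min\{e,1+2\ell\delta\}$. Also $\psi(\sigma+k)\le\beta/k^2$. Therefore
$$\Delta\le p\delta+2\ell p\delta^2+9\beta\delta.$$
Use $\delta\le\eta aY/p$ with $a=1+\kappa\eta\ell/p\le2$. By (5) and $f(x)\le1$,
$$p\,\mathbb E[\Delta\mid I]\le\eta\big(p+\kappa\eta\ell+8\kappa\eta\ell+18\beta\big)f(x)\le\eta(p+19\beta)f(x).$$

**Step 4: Larger cells.** Lemma 1 and (8) give $\delta\le m\eta\kappa/p\le h/\ell$. We claim that $\psi(z-\delta)\le5\psi(z)$ for all $z\ge\sigma$. If $\sigma\le3/2$, the ratio is at most $e^{\ell\delta}\le e^{3/2}<5$. If $\sigma>3/2$, then $z-\delta\ge2z/3>1$ and $\gamma\delta\le1/3$, so the ratio is at most $\frac94e^{1/3}<5$.

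Since $\sum_{k\ge1}\psi(\sigma+k)\le\beta/\sigma$, Lemma 1 now gives
$$\Delta\le5\delta\Big(p+\frac{2\beta}\sigma\Big)\le\frac{25\beta\delta}h\le100\beta\delta\Big(\frac1{|I|}+\gamma\Big).$$
In the term with $1/|I|$, bound the minimum in (10) by $2H|I|^2Y$. In the term with $\gamma$, bound it by $|I|\sqrt{2\kappa HY}$. The beam is uniform on $I$, so Jensen's inequality yields
$$p\,\mathbb E[\Delta\mid I]\le200m\eta\beta\sum_{j\in I}\Big(Hf(j)+\gamma\sqrt{\kappa Hf(j)}\Big).$$

Finally, sum over the cells. The terms $pf(x)$ from Step 3 add up to at most $\mathbb Ef(b)$, which proves (15). ∎

### D. Proof of Theorem 2

Let $S=\sum_tv_tf_t(u_t)\le T$ and $Z=\sum_{t<T}\min\{\rho(u_t,u_{t+1}),M\}$. From (9), $s_1\le M_0$. Also $\int_s^\infty\psi\le(2+s)\psi(s)$ for $s\ge0$. Hence $\Phi(s_1)\le2+M_0\le3M_0$.

By (12) and (13),
$$s_{t+1}(u_t)\le s_t(u_t)-\delta_t\mathbf 1\{u_t\in I_t\}+\lambda_t.$$
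Replacing $u_t$ by $u_{t+1}$ on the left adds at most $\min\{\rho(u_t,u_{t+1}),M\}$, because $s_{t+1}$ is 1-Lipschitz with values in $[0,M]$. Summing over $t$ and using (14) and $s_{T+1}\ge0$ gives
$$\eta S\le M_0+Z+\mathbb E\sum_t\lambda_t.$$

Next we bound $\lambda_t$. Step (12) lowers no deficit. Every beam that ends below $M$ rises by exactly $\lambda_t$, and these beams have total new weight at least $1-K\psi(M)\ge1-1/T$. Since $\psi$ decreases,
$$(1-1/T)\lambda_t\le\Phi(\tilde s_t)-\Phi(s_{t+1}).$$
Sum over $t$, and use (15) and $\Phi\ge0$:
$$(1-1/T)\,\mathbb E\sum_t\lambda_t\le3M_0+\eta\sum_t\big(\mathbb Ef_t(b_t)+e_t\big).$$
Combining this with the bound on $\eta S$ and with $S/T\le1$ proves (16).

The initial state entered only through the bound $\max_xs_1(x)\le M_0$. On a later window, use $\max_xs_t(x)\le M$ instead. ∎

### E. Proof of Theorem 3

By (3), $\sum_i(f_t(i)-\nu)\le1$ and $\sum_i\sqrt{G(i/2-\vartheta)}\le C\log N$. For $L$ atoms, subadditivity of the square root and Cauchy–Schwarz give $\sum_i\sqrt{f_t(i)-\nu}\le C\sqrt L\log N$. For an unrestricted measure, Cauchy–Schwarz bounds this sum by $\sqrt{2N}$. Thus
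$$W_t\le2\bar W,\qquad A_t\le Cd\log N. \tag{20}$$

For (17), let $V=\bar WP+(J+1)d$. We may assume $V\le T$, since the regret is at most $T$. Take
$$\gamma=\bar W/d,\qquad \beta=e^{-3}\bar W^{-1}\sqrt{V/T}.$$
For $u\in\mathcal U(P,J)$ we have $Z\le P+JM$. So the right side of (16) is
$$\tilde O\Big(\frac V{\bar W\beta}+\beta\bar WT\Big)=\tilde O(\sqrt{VT}).$$

For (18), take $\gamma=0$ and $\beta=e^{-3}\beta_0$, where
$$\beta_0=\max\Big\{\sqrt{(1+P)/(\bar WT)},\ N^{1/3}(\bar WT)^{-2/3}\Big\}.$$
If $\beta_0>1$, the claimed bound exceeds $T$. Otherwise the right side of (16) is
$$\tilde O\Big(\frac{1+P}\beta+\sqrt{\frac N\beta}+\beta\bar WT\Big)=\tilde O(\beta_0\bar WT).\qquad∎$$

### F. Proof of Theorem 4

We use independent Rayleigh fading, so $Y_t$ is exponential with mean $f_t(b_t)$. The divergence between exponentials with means $a$ and $b$ is
$$\mathrm{kl}(a,b)=\ln(b/a)+a/b-1.$$
We use two standard facts [18, Chs. 14–15]. The divergence between two laws of the history is the expected sum of the per-slot divergences. The means of a $[0,1]$-valued statistic under the two laws differ by at most $\sqrt{\mathrm{KL}/2}$.

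Each construction draws a channel sequence in advance, and it suffices to bound the average regret. In Steps 1 and 2, blocks are drawn independently and leftover slots have $\mu_t=0$. The benchmark there is a best beam in every slot, so no slot contributes negative regret. We analyze each block conditionally on the earlier history.

**Step 1: Drift.** Use $n=\min\{T,1+P+J\}$ blocks of length $\tau=\lfloor T/n\rfloor$. In each block, place one path of power $1/2$ at $1/4\pm\epsilon$, with a uniform sign and $\epsilon\le1/8$. The best beam is $0$ or $1$ according to the sign, so the benchmark lies in $\mathcal U(P,J)$.

We have $(\ln G)'(v)=2\pi\cot\pi v-\frac{2\pi}N\cot\frac{\pi v}N$. Since $y\cot y$ decreases on $(0,\pi)$, for $v\in[1/8,3/8]$ we get
$$-(\ln G)'(v)\ge\pi\cot(\pi v/2)-2\pi\cot\pi v=\pi\tan(\pi v/2)\ge c.$$
So the gap between beams $0$ and $1$ is at least $c\epsilon$. Every other beam has gain at most $16/25$, whereas $G(1/4)\ge8/\pi^2$. Thus every suboptimal beam loses at least $c\epsilon$.

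The derivative $(\ln G)'$ is bounded by an absolute constant at distance at least $1/8$ from the integers. Hence the two signs give values of $\ln f_t(i)$ that differ by at most $C\epsilon$, for every $i$. The divergence over a block is then at most $C\epsilon^2\tau$.

Take $\epsilon$ to be a small constant times $\tau^{-1/2}$. The expected fractions of slots spent on beam $0$ under the two signs differ by at most $1/2$. Each block therefore costs at least $c\sqrt\tau$, and
$$R^\star\ge c\min\{T,\sqrt{(1+P+J)T}\}.$$
This proves (a) if $J=0$ or $d<4$.

**Step 2: Jumps.** Let $J\ge1$ and $d\ge4$. The background consists of a path of power $1/16$ at angle $0$ and, if $L\ge4$, of $L'=L-2$ weak paths. These have power $1/(64L')$ each and angles $\lfloor kN/L'\rfloor+1/4$, for $0\le k<L'$. Let $g$ be the mean RSS of the background.

When the weak paths are present, every beam direction is within $2N/L'$ of one of them, and the corresponding factor $\sin^2$ in (3) equals $1/2$. So $g\ge\nu+cL/N^2$. When $L\le3$, we have $N\sqrt\nu\ge d/2$. In both cases
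$$g(i)\ge\nu_0:=c(d/N)^2\qquad\text{for all }i.$$
Beam $0$ is best under $g$, by a margin of at least $1/32-1/64=1/64$.

For each of the $N-1$ nonzero even beams $x$, let $g_x(i)=g(i)+\frac14G((i-x)/2)$. This adds one path. Beam $x$ is best under $g_x$, by a margin of at least $1/8-5/64>1/64$. Moreover $g_x(0)=g(0)$, so beam $0$ carries no information about the new path. For any beam $i$, (3) gives
$$\sum_x\mathrm{kl}(g(i),g_x(i))\le\ln\Big(1+\frac1{\nu_0}\Big)+2\int_0^\infty\ln\Big(1+\frac1{\nu_0y^2}\Big)dy\le\frac{1+2\pi}{\sqrt{\nu_0}}.$$
The average over $x$ is therefore at most $C/d$.

Use $n=\min\{T,\lceil J/2\rceil\}$ blocks of length $\tau=\lfloor T/n\rfloor$. Each contains $Q=\lfloor\tau/\tau_1\rfloor$ disjoint windows of length $\tau_1=\min\{\tau,\lceil\sqrt{\tau d}\rceil\}$. With probability $1/2$ the block has mean RSS $g$ throughout; call this the null. Otherwise, $g$ is replaced by $g_x$ in one window, with the window and $x$ chosen uniformly. If this happens in the last block, all paths vanish after the window. The benchmark then needs at most $2n-1\le J$ jumps.

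Let $\bar n$ be the expected number of plays of nonzero beams per window under the null, averaged over windows. Fix a small constant $c_1$.

- If $\bar n\ge c_1d$, the regret under the null is at least $c_1Qd/64$.
- If $\bar n<c_1d$, the divergence up to the end of the chosen window is on average at most $Cc_1$. Under the null, the fraction of that window spent on $x$ is on average at most $\bar n/(N-1)\le4c_1$. For small $c_1$, this fraction is on average at most $1/2$ under the alternative. The regret under the alternative is then at least $\tau_1/128$.

Since $Qd\ge\sqrt{\tau d}/4$, each block costs at least $c\min\{\tau,\sqrt{\tau d}\}$. Summing gives $c\min\{T,\sqrt{JdT}\}$. Together with Step 1, this proves (a).

For (c), omit the weak paths and replace $d$ by $N$ in the construction. On the even beams, $g_x$ and $g$ differ only at $x$. The two histories can be coupled until $x$ is played in the chosen window. Their total variation distance up to the end of that window is thus on average at most $\bar n/(N-1)$. The same two cases prove (c).

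**Step 3: Acquisition.** We may assume $\nu=0$. Indeed, from $Y$ a policy can form $|\sqrt Ye^{\mathrm j\Theta}+n|^2$, with $\Theta$ uniform and $n\sim\mathcal{CN}(0,\nu)$. This simulates the floor $\nu$, which cancels in the regret.

Let $\epsilon=c_3\min\{1,N^{1/3}T^{-2/3}\}$ for a small $c_3\le1/2$, and let $\omega=\epsilon N$. If $\omega<1$, then $N<1/c_3$ or $T>c_3^{3/2}N^2$. In either case $(NT)^{1/3}\le C\sqrt T$, and Step 1 suffices. So assume $1\le\omega\le N/2$.

Put $\phi(v)=\omega^{1/2}(\omega+|v|)^{-3/2}$, so that $\int_{\mathbb T}\phi\le4$. Under the null, $\mu_t$ has density $\phi(\cdot-U_t)/16$, with independent uniform centers $U_t$. Under alternative $x\in\mathcal B$, a path of power $1/4$ at $x/2$ is added with probability $\epsilon$, independently in each slot. After averaging over these choices, every beam other than $x$ loses at least $\epsilon/8$ per slot.

The cluster contributes $B(v)=\frac1{16}\int G(y)\phi(v-y)\,dy$ at offset $v$. For an absolute constant $c_2>0$,
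$$c_2\phi(v)\le B(v)\le\phi(v). \tag{21}$$
The lower bound comes from $|y|\le1/2$. For the upper bound, split the integral at $|y|=(\omega+|v|)/2$. Inside, $\phi(v-y)\le3\phi(v)$. Outside, $G(y)\le(\omega+|v|)^{-2}\le\phi(v)$.

From now on $B$ denotes $B(U)$, with $U$ uniform. Let $\chi_z$ be the exponential density with mean $z$, and let $q_a=\mathbb E\chi_{B+a}$. Beam $i$ has observation density $q_0$ under the null. Under alternative $x$, its density is $(1-\epsilon)q_0+\epsilon q_a$, where $a=G((i-x)/2)/4$. This mixture is at least $(1-\epsilon)q_0$. Bounding the divergence directly, and also by the chi-square divergence, gives
$$\mathrm{KL}\big(q_0\,\|\,(1-\epsilon)q_0+\epsilon q_a\big)\le\min\{2\epsilon,\ 2\epsilon^2X(a)\},\qquad X(a)=\int\frac{q_a^2}{q_0}-1. \tag{22}$$

We claim that, with $b=\omega^{1/2}N^{-3/2}$,
$$X(a)\le C(a/b)^{2/3}\qquad\text{for }a\le c_2/(9\omega). \tag{23}$$
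For $z>a$, direct integration gives $\int\chi_{z+a}^2/\chi_z=(1-a^2/z^2)^{-1}$. Let $B_0=c_2\phi(N/2)$, so that $B\ge B_0\ge c_2b$. If $a\le B_0/2$, Cauchy–Schwarz gives
$$X(a)\le\mathbb E\big[(1-a^2/B^2)^{-1}\big]-1\le\tfrac43(a/B_0)^2,$$
which implies (23).

If $a>B_0/2$, split $q_a=q'+q''$ according to whether $B\ge2a$ or $B<2a$. Cauchy–Schwarz again gives $\int q'^2/q_0\le4/3$. The exponentials in $q''$ have means in $[a,3a]$, so $q''(y)\le a^{-1}e^{-y/(3a)}$.

Define $r$ by $c_2\omega^{1/2}r^{-3/2}=3a$. The bounds on $a$ give $2\omega\le r\le\omega+N/2$. The event $r/2\le\omega+|U|\le r$ therefore has probability $r/N$. On this event, (21) gives $3a\le B\le9a/c_2$. Hence
$$q_0(y)\ge\frac rN\,\frac{c_2}{9a}\,e^{-y/(3a)}.$$
It follows that $q''\le C(N/r)q_0$, and so $\int q''^2/q_0\le CN/r$. Since $1\le N/r\le C(a/b)^{2/3}$, this proves (23).

At distance $k=\rho(i,x)\geq1$ we have $a\le1/(4k^2)$. Use the first bound in (22) for $k\le C\sqrt\omega$, and use (23) for larger $k$. For every $i$, the sum over $x$ of the per-slot divergences is at most
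$$C\epsilon\sqrt\omega+C\epsilon^2N\omega^{-1/3}\sum_{k>\sqrt\omega}k^{-4/3}\le C\epsilon^{3/2}\sqrt N.$$
The divergence over all $T$ slots, averaged over $x$, is thus at most $CT\epsilon^{3/2}N^{-1/2}\le Cc_3^{3/2}$, where $C$ does not depend on $c_3$.

Under the null, the fraction of slots spent on $x$ averages $1/K\le1/4$. For small $c_3$, it averages at most $1/2$ under alternative $x$. The regret against the fixed beam $x$ is therefore at least $\epsilon T/16$, which proves (b). ∎

### G. Proof of Corollary 2

Write the beam index on axis $k$ as $2n_k+o_k$, with $o_k\in\{0,1\}$. The $2^D$ beams sharing $(n_1,\dots,n_D)$ form a *group*. List the groups lexicographically, keeping each group contiguous.

Consider two groups at most $q$ positions apart, where $1\le q<N$. Let $\Delta_k$ be the cyclic distance between their $k$th coordinates, and let $S_k=\prod_{l>k}N_l$. Then $\Delta_k\le\min\{\lceil q/S_k\rceil,N_k/2\}$. Let $k^*$ be the first index with $S_{k^*}\le q$. The factor $1+\Delta_k$ is at most $2$ for $k<k^*$, at most $3q/S_{k^*}$ for $k=k^*$, and at most $N_k$ for $k>k^*$. Hence $\prod_k(1+\Delta_k)\le3^Dq$.

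Multiply (19) over the axes and integrate. For $x\in I$ and any group $\mathcal G\subseteq I$, this gives
$$f(x)\le\pi^{2D}\prod_k(2+2\Delta_k)^2\sum_{j\in\mathcal G}f(j)\le(72\pi^2)^D|I|^2\max_{j\in\mathcal G}f(j).$$
If $|I|>2^{D+2}$, then $I$ contains at least $|I|/2^{D+1}$ whole groups. Otherwise $x$ itself makes up a fraction at least $2^{-D-2}$ of $I$. So every beam is $((72\pi^2)^D,2^{D+2})$-visible.

The argument for (20) gives $W_t\le2^D\bar W$ and $A_t\le C^Dd\log^DN$. The proof of (17) now applies with $P=0$. ∎

### H. Proof of Corollary 3

The mean $f_t=\mathbb EF_t$ has the form (4), with $W_t\le3$. We may therefore assume $V\le T$.

Each $|\mathbf h_t^H\mathbf w_i|$ is distributed as $|\alpha+\varsigma\xi|$, with $\alpha,\varsigma\ge0$ and $\xi\sim\mathcal{CN}(0,1)$. Write $F=F_t(i)$ and $f=f_t(i)$. For $\Lambda\ge1$ and $0<\zeta\le1$,
$$\mathbb EF^2\le2f^2,\qquad \Pr(F>\Lambda f)\le e^{1-\Lambda},\qquad \Pr(F<\zeta f)\le8\zeta. \tag{24}$$
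The first bound follows from $\mathbb E|\alpha+\varsigma\xi|^4=\alpha^4+4\alpha^2\varsigma^2+2\varsigma^4$. The second follows from $|\alpha+\varsigma\xi|^2\le(\alpha^2+\varsigma^2)(1+|\xi|^2)$.

For the third, we may assume $\zeta\le1/8$ and $\varsigma>0$. Bound the Gaussian density on the disc of squared radius $\zeta(\alpha^2+\varsigma^2)$ about $0$. This gives probability at most $2\zeta$ if $\varsigma\ge\alpha$, and at most $2\zeta(\alpha/\varsigma)^2e^{-\alpha^2/(4\varsigma^2)}\le3\zeta$ otherwise.

Take $\Lambda=1+3\ln(KT)$. Let $\mathcal E$ be the event that $F_t(i)\le\Lambda f_t(i)$ for all $t$ and $i$. Then $\Pr(\mathcal E^c)\le T^{-2}$. The benchmark earns at most $\sum_{t,i}F_t(i)$, whose second moment is at most $18T^2$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $5$ to the regret.

In slot $t$, call $j$ *faded* if $F_t(j)<\zeta f_t(j)$. Call $x$ *bad* if some interval $I\ni x$ contains more than $|I|/6$ faded beams. If $2^{k-1}<|I|\le2^k$, then more than $2^k/12$ of the beams $j$ with $|j-x|<2^k$ are faded. By (24) and Markov's inequality, this has probability at most $192\zeta$. So $x$ is bad with probability at most $C\zeta\log K$, and
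$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\sum_{x\text{ bad in slot }t}F_t(x)\Big]\le C\Lambda\zeta T\log K.$$

On $\mathcal E$, Theorem 1 shows that every beam that is not bad is $(2\pi^2\Lambda/\zeta,6)$-visible in $F_t$. Run SGT with these constants, $\kappa=2$ and $\gamma=1/d$, on the observations $Y_t/\Lambda$.

Condition on a channel sequence in $\mathcal E$, which also fixes the maximizing benchmark. Then (5) holds for the functions $F_t/\Lambda\le f_t$, so Theorem 2 and (20) apply. The total regret is
$$\tilde O\big(V/\beta+\beta T/\zeta+\zeta T\big).$$
Taking $\zeta=(V/T)^{1/3}$ and $\beta=e^{-3}\zeta^2$ completes the proof. ∎
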